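\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Convergence Proof for\\ Implicit Probabilistic Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{teymur18} on the well-definedness, moments and mean-square convergence of probabilistic Adams--Moulton integrators. After reviewing the existing arguments, we observe that the Adams--Moulton residual distorts lengths and volumes by a factor of only $1+O(h)$. Changing variables to the residual shows that the method is well-defined and gives one inequality, which yields the moment bound at one point and the convergence rate at another. No convergence theorem for randomised integrators is needed, nor any estimate of the bias of a step. The argument also covers matrix-valued, state-dependent scale parameters. Three examples show the role of the hypotheses.
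\end{abstract}

\section{Set-up, background and context}\label{setup}

We consider the initial value problem $\dot x=f(x,\theta)$, $x(0)=X_0\in\R^d$, on an interval $[0,T]$. The parameter $\theta$ stays fixed and is dropped from the notation. For a step-size $h$, put $t_i=ih$ and $N=\lfloor T/h\rfloor$. The $s$-step Adams--Moulton (AM) method takes starting values $y_0,\dots,y_m$, where $m=\max(s-1,0)$, and continues by
\begin{equation}\label{am}
y_{i+1}=y_i+h\sum_{j=-1}^{s-1}\beta_jf(y_{i-j}),\qquad i\ge m.
\end{equation}
Its coefficients make the formula exact for polynomial solutions of degree at most $s+1$. We have $\beta_{-1}>0$, while the other coefficients may have either sign. The case $s=0$ is backward Euler.

\citet{teymur18} model the numerical uncertainty in \eqref{am} by drawing each new state from the density
\begin{equation}\label{method}
p(Z_{i+1}=z\mid Z_{\le i})\propto\exp\left(-\frac1{2\eta^2}\left\|\frac{h^{-1}(z-Z_i)-\sum_{j=0}^{s-1}\beta_jf(Z_{i-j})}{\beta_{-1}}-f(z)\right\|^2\right),
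\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $\eta=kh^\rho$ sets the scale. Let $\Psi_i$ be the result of one deterministic AM step from the history $Z_{\le i}$, and call $\xi_i=Z_{i+1}-\Psi_i$ the perturbation. Their theorem says that \eqref{method} can be normalised, that $\xi_i$ has size $h^{\rho+1}$, and that the deterministic order of convergence survives when $\rho\ge s+\frac12$.

\subsection{Randomised integrators}

The basic convergence result is that of \citet{conrad17}, who perturb a one-step method by independent centred Gaussians. Centring removes the cross term from the squared error, so that perturbations of size $h^{\rho+1}$ accumulate to only $h^{\rho+1/2}$. Theorem~3 of \citet{teymur16} extends this to Adams--Bashforth methods. Following \citet{buckwar06}, its proof rewrites the multistep scheme as a one-step scheme in a space of higher dimension.

Dependent and non-centred perturbations of one-step methods are treated by \citet[Theorem~3.5]{lie19}, and more simply by \citet[Lemma~2.6 and Remark~2.10]{lie22}. In that generality the accumulated error is $h^\rho$, as a constant perturbation already shows. An argument of this kind would therefore require $\rho\ge s+1$. The classical way to recover the missing half order is to prove a separate, sharper estimate for the mean of the local error \citep[Chapter~1]{milstein04}. The recent randomised Adams methods of \citet{zhu26} are a different construction, in which a quadrature node is random and the quadrature errors form a martingale.

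\subsection{The existing proof}

The only earlier proof for \eqref{method} that we know is the original one.\footnote{We have not examined the full text of Teymur's related thesis, \emph{Topics in the Probabilistic Solution of Ordinary Differential Equations} (Imperial College London).} It has two stages. The first bounds the density of $\xi_i$ between two unnormalised Gaussians, and deduces well-definedness and the moment bounds. The second inserts the bound on the second moment into an AM analogue of Theorem~3 of \citet{teymur16}.

The work of proving convergence is thus done in the 2016 paper, and its adaptation to implicit methods is left to the reader. That adaptation needs care. The cited theorem concerns centred perturbations, whereas those generated by \eqref{method} need not be centred (Section~\ref{examples}), and we have just seen that moment bounds alone lose half an order. The argument below replaces both stages, including the cited theorem.

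\section{Our proposed argument}\label{argument}

We work with the amount by which a candidate state $z$ fails to satisfy the AM equation. Define this \emph{residual}, and two scalars, by
\begin{equation}\label{residual}
R_i(z)=z-h\beta_{-1}f(z)-Z_i-h\sum_{j=0}^{s-1}\beta_jf(Z_{i-j}),\qquad
q=h\beta_{-1}L,\qquad \sigma=h\beta_{-1}\eta,
\end{equation}
where $L$ is a Lipschitz constant for $f$. If $\gamma$ denotes the density of $\mathcal N(0,\sigma^2I_d)$, then \eqref{method} reads
\begin{equation}\label{pullback}
p(Z_{i+1}=z\mid Z_{\le i})=K_i^{-1}\gamma(R_i(z)),\qquad K_i=\int\gamma(R_i(z))\dd z.
\end{equation}
This suggests the substitution $w=R_i(z)$. Passing to a residual in order to obtain a weighted Gaussian is a known device in sampling, used for instance in the randomize-then-optimize method of \citet{bardsley14}. Here $R_i$ differs from the identity by a $q$-Lipschitz map, and the substitution gives, for \emph{every} point $u\in\R^d$ and every $r\ge1$,
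\begin{equation}\label{key}
\E\big[\|Z_{i+1}-u\|^r\,\big|\,Z_{\le i}\big]\le\kappa_r\int\|w-R_i(u)\|^r\gamma(w)\dd w,
\qquad \kappa_r=\frac{(1+q)^d}{(1-q)^{d+r}}.
\end{equation}

Backward Euler shows how this is used. Take $u$ to be the next value $y_{i+1}$ of the deterministic solution. Its residual is just $y_i-Z_i$, so \eqref{key} with $r=2$ gives
\[
\E\|Z_{i+1}-y_{i+1}\|^2\le\kappa_2\big(\E\|Z_i-y_i\|^2+d\sigma^2\big).
\]
There is no cross term, because the right-hand side of \eqref{key} is an integral against a centred Gaussian, whatever the mean of $\xi_i$ may be. The price is the factor $\kappa_2=1+O(h)$, whose $N$th power is bounded. The mean-square distance after $N$ steps is therefore $O(N\sigma^2)=O(h^{2\rho+1})$, as required.

\subsection{Mathematical properties of the integrator}

We now state the result of \citet{teymur18}, with its third part in quantitative form. The complete proof, including that of \eqref{key}, is in the Appendix.

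\begin{theorem*}
Let $f:\R^d\to\R^d$ be globally Lipschitz with constant $L>0$, let $s\ge0$ be an integer, and let starting values $Z_0,\dots,Z_m\in\R^d$ be given. Suppose that $0<h\le h_0<(L\beta_{-1})^{-1}$, and that $\eta=kh^\rho$ with $k>0$ and $\rho\ge-1$ fixed.
\begin{enumerate}
\item[(i)] For every history $Z_{\le i}$, formula \eqref{method} defines a probability density.
\item[(ii)] For every $r\ge1$ and $i\ge m$, we have $\E\|\xi_i\|^r\le C_rh^{(\rho+1)r}$. The same bound holds conditionally on any history.
\item[(iii)] If $(y_i)$ is the deterministic AM solution with the same starting values, then
\begin{equation}\label{rate}
\max_{i\le N}\E\|Z_i-x(t_i)\|^2\le2\max_{i\le N}\|y_i-x(t_i)\|^2+Ch^{2\rho+1}.
\end{equation}
For $\rho\ge s+\frac12$ the last term is $O(h^{2(s+1)})$ as $h\to0$, so the integrator retains in mean square the order of the deterministic $s$-step AM method.
\end{enumerate}
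The finite constants $C_r$ and $C$ do not depend on $h$, $i$ or the starting values.
\end{theorem*}

In particular, suppose the usual conditions for deterministic order $s+1$ hold, namely $x\in C^{s+2}[0,T]$ and starting errors $O(h^{s+1})$. Then for $\rho\ge s+\frac12$ the left-hand side of \eqref{rate} is $O(h^{2(s+1)})$. Inequality \eqref{rate} itself needs only the Lipschitz assumption.

Since $h_0$ is arbitrary, every $h<(L\beta_{-1})^{-1}$ is covered. The original statement does not mention $h_0$, but the constants in its proof also blow up as $h$ approaches $(L\beta_{-1})^{-1}$. Section~\ref{examples} shows that this is unavoidable.

The ratio $\big((1+q)/(1-q)\big)^d$ already occurs in the original proof, where it serves to bound the moments of $\xi_i$. The Gaussian bounds found there could also be used to derive the two instances of \eqref{key} that we need. The main saving comes from applying the comparison to the whole squared error, and absorbing its constant into the growth factor of the recursion.

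\subsection{Extension to a matrix-valued scale}

\citet{teymur18} also replace $\eta^2I_d$ by a positive-definite matrix $H$. Our proof of \eqref{key} uses nothing about the shape of $\gamma$, and the remaining steps use only its zero mean and its moments. We may therefore take $\gamma$ to be the density of $\mathcal N(0,h^2\beta_{-1}^2H_i)$, where $H_i$ is any positive-definite measurable function of $Z_{\le i}$ with $\operatorname{tr}H_i\le dk^2h^{2\rho}$. With $\sigma=k\beta_{-1}h^{\rho+1}$ as before and $\zeta\sim\mathcal N(0,I_d)$, we then have
\[
\int\|w\|^2\gamma(w)\dd w\le d\sigma^2,\qquad
\int\|w\|^r\gamma(w)\dd w\le d^{r/2}\sigma^r\E\|\zeta\|^r.
\]
The Theorem holds for the same step-sizes, with $C_r$ multiplied by $d^{r/2}$.

This includes their calibrated choice $H_i=\alpha h^{2s+1}JJ^T$, in which $J$ is the Jacobian of $f$ at an explicit predictor, provided that $J$ exists and is invertible. Indeed $\operatorname{tr}JJ^T\le dL^2$, so we can take $k=L\sqrt\alpha$ and $\rho=s+\frac12$.

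\section{Illustrative examples}\label{examples}

Three cases can be computed exactly. None is needed for the proof.

First, let $f(z)=Lz$. Then $R_i(z)=(1-q)(z-\Psi_i)$, and so $\xi_i\sim\mathcal N(0,\sigma^2(1-q)^{-2}I_d)$. The exponent in \textit{(ii)} is attained, and no single $C_r$ works on the whole interval $0<h<(L\beta_{-1})^{-1}$.

Second, let $f=0$, with exact starting values. The integrator is a Gaussian random walk, and $\E\|Z_N-x(t_N)\|^2=(N-m)d\sigma^2$ for $N\ge m$. This is of exact order $h^{2\rho+1}$, so the threshold $\rho=s+\frac12$ cannot be lowered.

Third, let $d=1$, $s=0$, $f(z)=L|z|$ and $Z_i=0$. Then $\Psi_i=0$ and $R_i(z)=z-q|z|$. The density \eqref{pullback} joins two half-Gaussians at the origin, with scale $\sigma/(1-q)$ on the right and $\sigma/(1+q)$ on the left. Hence
\[
\E[\xi_i\mid Z_i=0]=\sqrt{\frac2\pi}\left(\frac\sigma{1-q}-\frac\sigma{1+q}\right)>0,
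\]
and results that assume centred perturbations do not apply directly.

\section{Conclusions and directions for further work}

We have obtained all three parts of the theorem of \citet{teymur18} from one change of variables and a scalar recursion. The proof treats every $s$ and $d$ at once. It needs no one-step reformulation of the multistep method, no bias estimate and no martingale inequality.

Our bound on $C$ grows exponentially with $dLT$, so it says little about stiff or very high-dimensional problems. It would be interesting to know whether a comparably short argument works under a one-sided Lipschitz condition, where the volume distortion of $R_i$ is no longer uniformly close to one.

\begin{thebibliography}{99}

\bibitem[Bardsley et~al.(2014)]{bardsley14}
Bardsley, J.~M., Solonen, A., Haario, H., and Laine, M. (2014).
Randomize-then-Optimize: A Method for Sampling from Posterior Distributions in Nonlinear Inverse Problems.
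\emph{SIAM J. Sci. Comput.}, 36(4):A1895--A1910.

\bibitem[Buckwar and Winkler(2006)]{buckwar06}
Buckwar, E. and Winkler, R. (2006).
Multistep Methods for SDEs and Their Application to Problems with Small Noise.
\emph{SIAM J. Numer. Anal.}, 44(2):779--803.

\bibitem[Conrad et~al.(2017)]{conrad17}
Conrad, P., Girolami, M., S\"arkk\"a, S., Stuart, A., and Zygalakis, K. (2017).
Statistical Analysis of Differential Equations: Introducing Probability Measures on Numerical Solutions.
\emph{Statistics and Computing}, 27(4):1065--1082.

\bibitem[Evans and Gariepy(1992)]{evans92}
Evans, L.~C. and Gariepy, R.~F. (1992).
\emph{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[Lie et~al.(2019)]{lie19}
Lie, H.~C., Stuart, A.~M., and Sullivan, T.~J. (2019).
Strong Convergence Rates of Probabilistic Integrators for Ordinary Differential Equations.
\emph{Statistics and Computing}, 29:1265--1283. arXiv:1703.03680.

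\bibitem[Lie et~al.(2022)]{lie22}
Lie, H.~C., Stahn, M., and Sullivan, T.~J. (2022).
Randomised One-Step Time Integration Methods for Deterministic Operator Differential Equations.
\emph{Calcolo}, 59. arXiv:2103.16506.

\bibitem[Milstein and Tretyakov(2004)]{milstein04}
Milstein, G.~N. and Tretyakov, M.~V. (2004).
\emph{Stochastic Numerics for Mathematical Physics}. Springer.

\bibitem[Teymur et~al.(2016)]{teymur16}
Teymur, O., Zygalakis, K., and Calderhead, B. (2016).
Probabilistic Linear Multistep Methods.
\emph{Advances in Neural Information Processing Systems}, 29. arXiv:1610.08417.

\bibitem[Teymur et~al.(2018)]{teymur18}
Teymur, O., Lie, H.~C., Sullivan, T.~J., and Calderhead, B. (2018).
Implicit Probabilistic Integrators for ODEs.
\emph{Advances in Neural Information Processing Systems}, 31:7244--7253. arXiv:1805.07970.

\bibitem[Zhu et~al.(2026)]{zhu26}
Zhu, P., Zhang, J., and Wang, X. (2026).
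When Adams Methods Meet Randomization: Higher-Order Convergence and Strong Probabilistic Stability.
arXiv:2612.44467.

\end{thebibliography}

\section*{Appendix -- Proof of Theorem}

We use the contraction mapping principle and the standard fact that a $\lambda$-Lipschitz map of $\R^d$ into itself multiplies Lebesgue outer measure by at most $\lambda^d$. (Cover the set by balls, and note that the image of each lies in a ball of $\lambda$ times the radius. See also \citealp[Sections~2.2 and~2.4]{evans92}.)

Fix $i\ge m$ and a history $Z_{\le i}$. By \eqref{residual}, the map $z\mapsto z-R_i(z)$ is a contraction with constant $q<1$. So $R_i$ is a bijection of $\R^d$, the AM step $\Psi_i=R_i^{-1}(0)$ is well-defined, and
\begin{equation}\label{length}
(1-q)\|z-u\|\le\|R_i(z)-R_i(u)\|\le(1+q)\|z-u\|.
\end{equation}
Applying the fact above to $R_i$ and $R_i^{-1}$ gives
\begin{equation}\label{volume}
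(1+q)^{-d}\int g(w)\dd w\le\int g(R_i(z))\dd z\le(1-q)^{-d}\int g(w)\dd w
\end{equation}
when $g$ is the indicator of a Borel set, and hence for all Borel $g\ge0$. Taking $g=\gamma$ shows that $(1+q)^{-d}\le K_i\le(1-q)^{-d}$, which proves \textit{(i)}.

The lower bounds on $K_i$ and in \eqref{length}, followed by the upper bound in \eqref{volume}, now give \eqref{key}:
\begin{align*}
\frac1{K_i}\int\|z-u\|^r\gamma(R_i(z))\dd z
&\le\frac{(1+q)^d}{(1-q)^r}\int\|R_i(z)-R_i(u)\|^r\gamma(R_i(z))\dd z\\
&\le\kappa_r\int\|w-R_i(u)\|^r\gamma(w)\dd w.
\end{align*}

For \textit{(ii)}, take $u=\Psi_i$, so that $R_i(u)=0$. With $\zeta\sim\mathcal N(0,I_d)$ we obtain
\[
\E\big[\|\xi_i\|^r\,\big|\,Z_{\le i}\big]\le\kappa_r(k\beta_{-1})^r\,\E\|\zeta\|^r\,h^{(\rho+1)r},
\]
and $\kappa_r$ is at most its value at $h=h_0$. Averaging over the history gives the unconditional bound.

For \textit{(iii)}, take $u=y_{i+1}$ and $r=2$. Since $\gamma$ is centred,
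\begin{equation}\label{step}
\E\|Z_{i+1}-y_{i+1}\|^2\le\kappa_2\big(\E\|R_i(y_{i+1})\|^2+d\sigma^2\big).
\end{equation}
By \eqref{am} and \eqref{residual},
\[
R_i(y_{i+1})=y_i-Z_i+h\sum_{j=0}^{s-1}\beta_j\big(f(y_{i-j})-f(Z_{i-j})\big).
\]
Put $M_i=\max_{l\le i}\E\|Z_l-y_l\|^2$ and $B=L\sum_{j=0}^{s-1}|\beta_j|$. The triangle inequality in $L^2$ gives $\E\|R_i(y_{i+1})\|^2\le(1+hB)^2M_i$. Also, since $1+q\le(1-q)^{-1}\le e^{q/(1-q)}$,
\[
\kappa_2(1+hB)^2\le e^{ch},\qquad\text{where}\quad c=2B+\frac{(2d+2)L\beta_{-1}}{1-h_0L\beta_{-1}}.
\]
Thus \eqref{step} is at most $e^{ch}(M_i+d\sigma^2)$. So is $M_i$, and therefore
\[
M_{i+1}\le e^{ch}(M_i+d\sigma^2),\qquad M_m=0.
\]
Iterating at most $N\le T/h$ times yields
\[
M_N\le Ne^{cT}d\sigma^2\le Te^{cT}d(k\beta_{-1})^2h^{2\rho+1}.
\]
Finally $\E\|Z_i-x(t_i)\|^2\le2\|y_i-x(t_i)\|^2+2M_N$ for $i\le N$, which is \eqref{rate}. \qed

\section*{Appendix -- The deterministic rate}

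For completeness we recall the classical bound on the first term of \eqref{rate}. Let
\[
\epsilon_i=\max_{l\le i}\|y_l-x(t_l)\|,\qquad
\tau=\max_{m\le i<N}\Big\|x(t_{i+1})-x(t_i)-h\sum_{j=-1}^{s-1}\beta_j\dot x(t_{i-j})\Big\|.
\]
Comparison with \eqref{am} gives $(1-q)\epsilon_{i+1}\le(1+hB)\epsilon_i+\tau$. Hence $\epsilon_{i+1}\le e^{ch}(\epsilon_i+\tau)$, and so $\epsilon_N\le e^{cT}(\epsilon_m+T\tau/h)$.

We always have $\tau=O(h^2)$, because $\sum_j\beta_j=1$ and $\dot x=f(x)$ is Lipschitz on $[0,T]$. The method therefore converges whenever its starting errors tend to zero. If $x\in C^{s+2}[0,T]$, then Taylor's theorem and exactness for polynomials of degree $s+1$ give $\tau=O(h^{s+2})$. Starting errors of size $O(h^{s+1})$ then give $\epsilon_N=O(h^{s+1})$.

\end{document}
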